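# TRIM: Constant-Factor Guarantees for Response Time Percentiles in the M/G/1 Queue

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to schedule a stable preemptive M/G/1 queue to minimize a given percentile of response time, namely the least $t$ exceeded by at most a fraction $q\le 1/2$ of jobs. We introduce TRIM, which serves jobs first-come, first-served with a timeout that shrinks as waiting time grows. TRIM is tuned to $q$, the arrival rate, and the job size distribution.

With known job sizes, a version of TRIM is within a universal constant factor of the optimal percentile, for every size distribution, load, and number of servers. With one server and unknown or partly known sizes, TRIM at fraction $q$ is within a factor $O(1/\eta)$ of the optimum at fraction $(1-\eta)q$. If the upper $q/2$ and $q$ quantiles of job size are within a factor $K$, then TRIM is within $O(K)$ of optimal with no such slack, and a one-line formula gives the optimal percentile up to $O(K)$. In contrast, every age-based (SOAP) policy with first-come, first-served tiebreaking loses a factor of order $\log(1/q)$ on some queue.

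## 1 Introduction

Performance targets are usually stated as percentiles: 99% of jobs should finish within time $t$. The SOAP analysis of Scully, Harchol-Balter, and Scheller-Wolf [1] gives the response time transform of any M/G/1 policy that ranks jobs by their static information and their *age*, meaning service received so far. For mean response time, the SOAP class contains an optimal policy, the Gittins index policy. For percentiles, the analysis can evaluate a policy, but it leaves three questions open.

- How small can a given percentile be made, over *all* scheduling policies?
- Does a simple policy come close?
- Is the SOAP class rich enough to contain such a policy?

We answer these questions up to constant factors, without taking a heavy-traffic or large-deviations limit.

### 1.1 Contributions

Let $Q^*(q)$ be the optimal $(1-q)$-quantile of response time, where $q\le1/2$. Let $x(q)$ be the $(1-q)$-quantile of job size. Let $\theta(s)$ be the best exponential decay rate of waiting time that first-come, first-served (FCFS) can achieve if it may cut short a fraction $s$ of the jobs (Definition 2.2).

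- We give a *formula for the optimal percentile*. If $x(q/2)\le Kx(q)$, then $Q^*(q)$ is within a factor $O(K)$ of
$$x(q)+\int_q^1\frac{ds}{s\,\theta(s)}$$
(Corollary 5.2). One may take $K=2$ for deterministic, exponential, and finite-mean Pareto sizes. Theorem 5.1 gives bounds that need no such condition.
- We define the *TRIM policy*, which is within $O(K)$ of $Q^*(q)$ under the same condition. For every size distribution and every $\eta\in(0,1)$, it can be tuned to be within $O(1/\eta)$ of $Q^*((1-\eta)q)$.
- With *known job sizes*, we need neither the condition nor the slack, and the result extends to any number of servers (Theorem 5.3).
- We find the *price of using a SOAP policy* with FCFS tiebreaking. Relative to $Q^*(q)+x(q/2)$, the worst-case loss of the best such policy is $\Theta(\log(1/q))$ as $q\to0$ (Theorem 6.1).

All implied constants above are universal. We have not optimized them, and those in the lower bound are large.

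There are two main technical challenges. The first is that one large job can carry the workload past many of TRIM's thresholds, so each threshold needs a safety margin. We show that the margins have a small sum (Section 3).

The second is to bound every policy from below. A policy need not give up on a job until the job's deadline, so it effectively sees time $t$ into the future. Moreover, one overload event accounts for only one piece of the integral. We build a sequence of increasingly rare overloads whose backlogs add up despite this lookahead (Section 4).

### 1.2 Related Work

Minimizing tail probabilities is among the open problems discussed by Harchol-Balter [3]. To our knowledge, no constant-factor guarantee for a fixed percentile was known for general job sizes. Prior work falls into three groups.

- *Asymptotic tails.* FCFS has the optimal decay rate for light-tailed sizes [4], but no nonlearning policy is tail-optimal for both light and heavy tails [5]. Nudge [6] improves on FCFS, and Boost [7] has the optimal tail constant for light tails. Later work treats unknown sizes [8, 9] and multiple servers with heavy tails [10]. These optimality results fix the queue and let $q\to0$.
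- *Convex delay costs.* The generalized $c\mu$ rule is optimal in heavy traffic [11], and the best nondecreasing index policy is known for a two-class exponential model [12]. A percentile corresponds to a nonconvex step cost.
- *Admission control and deadlines.* Shedding more load as congestion grows is an old idea, found in trunk reservation [13], random early detection [14], and Brownian drift control [15]. TRIM belongs to this family. What is new is the choice of thresholds and the comparison with all scheduling policies. Exact results on missed deadlines hold for special service distributions or restricted policy classes [16]. Online algorithms that reject a small fraction of jobs have been compared with an optimum that rejects none [17].

Our lower bound uses the cutoff ages of the shortest expected remaining processing time (SERPT) rank function [1, 2]. Defeating limited lookahead by conditioning on consecutive blocks of arrivals is in the spirit of Xu [18].

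## 2 System Model and TRIM Policies

Jobs arrive to an initially empty system as a Poisson process of rate $\lambda$. Each job has a *descriptor* $D$, which the scheduler sees, and a *size* $X>0$. The pairs $(D,X)$ are i.i.d., and $\rho=\lambda\mathbf E[X]<1$. The descriptor may reveal everything, something, or nothing about the size. The server has speed $1$, and preemption and sharing are free.

For $0<s<1$, let $x(s)=\inf\{z:\mathbf P(X>z)\le s\}$, so that
$$\mathbf P(X>x(s))\le s\le\mathbf P(X\ge x(s)).$$
We write $A\lesssim B$ if $A\le CB$ for a universal constant $C$, and $A\asymp B$ if $A\lesssim B\lesssim A$.

### 2.1 Policies and Percentiles

A policy may use $\lambda$, the law of $(D,X)$, private randomness, and all past arrivals, descriptors, and completions. It may idle. It learns a hidden size only when the job completes. Thus, if everything but one job's size $X$ is fixed, that job receives service $\min\{X,\alpha\}$ within time $t$ of its arrival, where $\alpha$ does not depend on $X$.

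A job *misses* $t$ if its response time exceeds $t$. For a policy $\pi$, define
$$\mathrm{miss}_\pi(t)=\liminf_{H\to\infty}\frac{\mathbf E[\text{number of arrivals in }[0,H]\text{ that miss }t]}{\lambda H},$$
$$Q_\pi(q)=\inf\{t:\mathrm{miss}_\pi(t)\le q\},\qquad Q^*(q)=\inf_\pi Q_\pi(q).$$
A job larger than $t$ always misses $t$, so $Q^*(q)\ge x(q)$. Our bounds for TRIM hold for every $H$, so they do not rely on the choice of $\liminf$.

### 2.2 Trims

**Definition 2.1.** A *trim* is a random cap $B\in[0,\infty]$ that is conditionally independent of $X$ given $D$. A job is *cut* if $X>B$, and its *trimmed size* is $S=\min\{X,B\}$. We write
$$g=1-\lambda\mathbf E[S],\qquad m=\lambda\mathbf E[S^2],\qquad \kappa_S(\theta)=\lambda\,\mathbf E\int_0^S e^{\theta a}\,da .$$
The trim *supports* $\theta>0$ if $\kappa_S(\theta)\le1$.

This is the Cramér–Lundberg condition $\lambda\mathbf E[e^{\theta S}-1]\le\theta$. It implies $g>0$, and it is preserved if $\theta$ or $B$ is decreased.

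**Definition 2.2.** For $0<s<1$, let $\theta(s)$ be the supremum of the rates supported by trims with cut probability at most $s$. Let
$$I(q)=\int_q^1\frac{ds}{s\,\theta(s)}.$$

The function $\theta(s)$ is nondecreasing. It is positive, as the constant cap $x(s)$ shows. It is finite because $\mathbf P(S\ge z)\ge\mathbf P(X\ge z)-s>0$ for small $z$.

Computing $\theta(s)$ is a problem about a single job. For instance, with known sizes, the best trim gives cap $0$ to the largest fraction $s$ of jobs and leaves the rest uncapped.

### 2.3 TRIM Policies

**Definition 2.3.** A *TRIM policy* is specified by thresholds $0=b_0<\dots<b_n$ and nested trims $B_0\ge\dots\ge B_n=0$. *Zone $i$* is $[b_i,b_{i+1})$, where $b_{n+1}=\infty$.

- Arrivals join a *main queue*, which is served FCFS.
- A job whose waiting time lies in zone $i$ is served until it completes or reaches age $B_i$.
- Cut jobs move to a *background queue*, which is served whenever the main queue is empty.

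TRIM is work-conserving, so every job eventually completes.

TRIM is a SOAP policy with a clock added. Draw the caps on arrival and include them in the descriptor. A job of age $a$ that has been in the system for time $\tau$ gets rank $\mathbf 1(a\ge B_i)$, where $i$ is the zone containing $\tau-a$. Ties are broken FCFS.

## 3 How to Meet a Percentile

In this section, sizes are bounded: $X\le\bar x$. Section 5 removes this restriction.

### 3.1 Comparing Trims

We first show that cutting $K$ times fewer jobs costs only a factor $O(K)$.

**Lemma 3.1.** *Suppose a trim with cut probability at most $s$ supports $\theta$, and let $K\ge1$. Then some trim with cut probability at most $s/K$ supports*
$$\theta'=\frac1{2K\max\{1/\theta,\bar x\}}.$$
*Consequently, for $0<s\le q\le1/2$,*
$$\frac1{\theta(s)}\le\frac{8q}{s}\bigl(\bar x+I(q)\bigr),\qquad I(q/K)\le9K\bigl(\bar x+I(q)\bigr).\tag{1}$$

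*Proof.* Use the given trim with probability $1/K$ and no cap otherwise. Call the resulting size $S'$, and put $z=1/(2K)$. Convexity of $\kappa_S$ gives $\kappa_S(\theta')\le1-g+gz$. We also have $\lambda\mathbf E[X-S]\le g$ and $e^{\theta'\bar x}\le1/(1-z)$. Therefore
$$\kappa_{S'}(\theta')\le1-g+gz+g\,\frac{1-2z}{1-z}\le1 .$$
Applying this with cut probability $3q/2$ gives
$$\frac1{\theta(s)}\le\frac{3q}s\max\Bigl\{\frac1{\theta(3q/2)},\bar x\Bigr\}.$$
Monotonicity gives $1/\theta(3q/2)\le I(q)/\ln(3/2)$, which proves the first bound in (1). Integrating it over $[q/K,q]$ against $ds/s$ proves the second. ∎

The next lemma controls the safety margins. It says that $\theta(s)$ can grow substantially only if jobs are small compared to $1/\theta(s)$ or the size quantile halves.

**Lemma 3.2.** *Let $0<s'<s<1/2$. If $\theta(s)>4\theta(s')$, then*
$$x(2s)\le\max\{4/\theta(s),\ x(s')/2\}.$$

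*Proof.* Suppose $z=x(2s)$ exceeds both terms. Choose a trim with cut probability at most $s$ that supports some $\theta>\max\{4/z,4\theta(s')\}$. Its trimmed size has $\mathbf P(S\ge z)\ge s$, so
$$\kappa_S(\theta/4)\le1-\lambda s\int_0^z\bigl(e^{\theta a}-e^{\theta a/4}\bigr)\,da .$$
Let $S'=\min\{X,2z\}$. Since $S'\le S$ for uncut jobs,
$$\kappa_{S'}(\theta/4)\le\kappa_S(\theta/4)+\lambda s\int_0^{2z}e^{\theta a/4}\,da .$$
With $v=e^{\theta z/4}>e$, these combine to give
$$\kappa_{S'}(\theta/4)\le1-\frac{\lambda s}{\theta}(v-1)(v^3+v^2-3v-7)\le1 .$$
The cap $2z>x(s')$ has cut probability at most $s'$. Hence $\theta(s')\ge\theta/4$, a contradiction. ∎

### 3.2 Time Spent in Each Zone

Let $W$ be the total trimmed work in the main queue. An arrival's waiting time is the value of $W$ that it finds, so $W$ is a Markov process.

**Lemma 3.3.** *Suppose that, for each $i<n$, the trim $B_i$ supports $\theta_i$ and is bounded by a constant $c_i$. Let*
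$$b_{i+1}=b_i+c_{i-1}+\Delta_i,$$
*where $c_{-1}=0$ and $\Delta_i>0$. Let $p_i$ be the expected fraction of $[0,H]$ during which $W\ge b_i$. Then $p_{i+1}\le e^{-\theta_i\Delta_i}p_i$.*

*Proof.* Let $S$ and $g$ refer to the trim $B_i$, and put $\delta=e^{-\theta_i\Delta_i}$. Define
$$\varphi(w)=\frac{\bigl(\min\{e^{\theta_i(w-b_{i+1})},1\}-\delta\bigr)^+}{g},\qquad f(w)=\int_0^w\varphi(v)\,dv .$$
The function $\varphi$ is nondecreasing and vanishes on $[0,b_i+c_{i-1}]$. If $S(w)$ is the trimmed size of a job that finds work $w$, then the drift of $f(W)$ at $w$ is
$$\lambda\,\mathbf E\int_0^{S(w)}\varphi(w+a)\,da-\varphi(w).$$
For $w<b_i$, an arrival leaves work at most $b_i+c_{i-1}$, so the drift is $0$. For $w\ge b_i$, replacing $S(w)$ by $S$ can only increase the drift. There are then three cases.

- For $w\ge b_{i+1}$, we have $\varphi=(1-\delta)/g$, so the drift is at most $\delta-1$.
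- For $b_i+c_{i-1}\le w<b_{i+1}$, the drift is at most
$$\frac{e^{\theta_i(w-b_{i+1})}(\kappa_S(\theta_i)-1)+\delta g}{g}\le\delta.$$
- For $b_i\le w<b_i+c_{i-1}$, the bound at $b_i+c_{i-1}$ applies by monotonicity of $\varphi$.

The process $W$ is bounded and starts at $0$. By Dynkin's formula, $0\le\mathbf E[f(W(H))]\le H(\delta p_i-p_{i+1})$. ∎

### 3.3 Choosing the Zones

The plan is to cut $2^k$ times more jobs in a zone that is reached $4^k$ times less often.

**Proposition 3.4.** *Let $X\le\bar x$ and $0<q<1$. Some TRIM policy cuts at most $q\lambda H$ of the arrivals in $[0,H]$ in expectation, for every $H$, and always has*
$$W\le4\bar x+28\,I(q/16).$$
*The same bound holds for the response time of every uncut job.*

*Proof.* Let $s_k=2^kq/8$, and let $N$ be the first index with $s_N\ge1/2$. By monotonicity,
$$\Sigma:=\sum_{k=0}^{N-1}\frac1{\theta(s_k)}\le\frac{I(q/16)}{\ln2}.$$
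Set $k_0=0$. Let $k_{i+1}$ be the first $k\in(k_i,N)$ with $\theta(s_k)>4\theta(s_{k_i})$, or $N$ if there is none. Stop at $k_n=N$. For $i<n$, put
$$\theta_i=\frac{\theta(s_{k_i})}2,\qquad c_i=x(2s_{k_i}),\qquad\Delta_i=\frac{(k_{i+1}-k_i)\ln4}{\theta_i}.$$
Choose a trim $B_i'$ with cut probability at most $s_{k_i}$ that supports $\theta_i$. Draw these caps independently of each other and of $X$ given $D$. Set $B_i=\min\{B_0',\dots,B_i',c_i\}$ and $B_n=0$, and use the thresholds of Lemma 3.3.

Each $B_i$, including $B_n$, has cut probability at most $4s_{k_i}$. Lemma 3.3 gives $p_i\le4^{-k_i}$. Since arrivals are Poisson, the expected number of cut jobs is at most
$$\lambda H\sum_{k\ge0}4^{-k}\cdot4s_k=q\lambda H .$$

The work $W$ never exceeds $\sum_i(c_i+\Delta_i)$. The choice of the $k_i$ gives $\sum_i\Delta_i\le(8\ln4)\Sigma$. For $2\le i<n$, Lemma 3.2 and $s_{k_{i-1}}\ge2s_{k_{i-2}}$ give
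$$c_i\le\frac4{\theta(s_{k_i})}+\frac{c_{i-2}}2 .$$
Summing and using $c_0,c_1\le\bar x$ yields $\sum_ic_i\le4\bar x+8\Sigma$. The bound follows because $(8+8\ln4)/\ln2<28$. Finally, an uncut job's response time is the value of $W$ just after it arrives. ∎

## 4 How to Bound Every Policy

In this section, we assume $X\le t$ and fix any policy with $\mathrm{miss}_\pi(t)\le q<1$. Our goal is to show $I(q)\lesssim t$.

Call service *timely* if it occurs within time $t$ of the job's arrival. We use one capacity constraint throughout:

> **The jobs that arrive in an interval of length $u$ receive at most $u+t$ timely service in total.**

### 4.1 A Single Overload

We begin with a standard finite-buffer argument.

**Lemma 4.1.** *Let $\theta_X>0$ solve $\kappa_X(\theta_X)=1$. Then*
$$\lambda qt\ge(1-\rho)e^{-2\theta_Xt}.$$
*In particular, $q>0$.*

*Proof.* Feed the arriving work to a buffer of capacity $t$ that drains at rate $1$ and discards overflow. Let $V$ be its content, and let $L$ be the total overflow in $[0,H]$.

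Consider a busy period of the buffer that has an overflow by time $H$. Suppose it starts at $v$ and its last such overflow is at $v'$. Its total overflow is the work arriving in $[v,v']$ minus $v'-v+t$. By the capacity constraint, at least this much of that work is not timely under $\pi$. Since sizes are at most $t$, at least $L/t$ arrivals in $[0,H]$ miss.

Write $\theta=\theta_X$. The drift of $e^{\theta V}$ is
$$\theta\,\mathbf 1(V=0)-\lambda\,\mathbf E\bigl[(e^{\theta(V+X)}-e^{\theta t})^+\bigm|V\bigr].$$
The positive part is at most $\theta e^{2\theta t}(V+X-t)^+$, and the expected idle time is at least $(1-\rho)H$. Hence
$$e^{\theta t}\ge\theta(1-\rho)H-\theta e^{2\theta t}\,\mathbf E[L].$$
Divide by $H$ and let $H\to\infty$. ∎

### 4.2 SERPT Trims

We next construct trims for which a policy can shed only a little trimmed work per missed job. For $r$ an integer power of $2$, let
$$B_r(d)=\inf\bigl\{a\ge0:\mathbf E[(X-a)^+\mid D=d]>r\,\mathbf P(X>a\mid D=d)\bigr\},$$
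with $\inf\emptyset=\infty$. This is the first age at which the job's SERPT rank exceeds $r$.

For $2^{\ell-1}<r<2^\ell$, we interpolate. Give each job an independent uniform variable $U\in[0,1]$. Use $B_{2^\ell}$ if $U\le r/2^{\ell-1}-1$ and $B_{2^{\ell-1}}$ otherwise.

Write $S_r$, $g(r)$, and $m(r)$ for the quantities of Definition 2.1. Then $S_r$ is nondecreasing in $r$, and $g(r)\in[1-\rho,1]$ is continuous and nonincreasing. No job is cut when $r>2t$.

**Lemma 4.2.** *For every $r>0$:*

1. *For all $a\ge0$, $\mathbf E[(S_r-a)^+\mid D,U]\le2r\,\mathbf P(S_r>a\mid D,U)$.*
2. *The cut probability is at most $2g(r)/(\lambda r)$.*
3. *We have $m(r)\le4r$ and $\lambda\mathbf E[S_r^3]\le6r\,m(r)$.*
4. *The trim supports $1/(m(r)/g(r)+4r)$.*

*Proof.* The power of $2$ used for any job lies in $[r/2,2r]$. Part 1 follows from the definition when $a$ is below the cap, and both sides vanish otherwise.

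By right-continuity, the defining inequality holds weakly at any finite cap. Hence
$$\tfrac r2\,\lambda\,\mathbf P(\text{cut})\le\lambda\mathbf E[X-S_r]\le g(r),$$
which is part 2.

Multiplying part 1 by $a^{n-2}$ and integrating gives $\mathbf E[S_r^n]\le2rn\,\mathbf E[S_r^{n-1}]$ for $n\ge2$. The cases $n=2,3$ give part 3. For $\theta\le1/(4r)$, expanding the exponential gives
$$\kappa_{S_r}(\theta)\le1-g(r)+\frac{\theta m(r)}{2(1-2r\theta)}\le1-g(r)+\theta m(r),$$
which implies part 4. ∎

Fix $M=10^5$. The ratio $g(r)/r$ decreases continuously from $\infty$ to $0$. So for each *level* $j\ge1$, there is a unique $r_j$ with
$$g(r_j)/r_j=\lambda qM^j.\tag{2}$$
The $r_j$ decrease in $j$. Write $S_j=S_{r_j}$, $g_j=g(r_j)$, $m_j=m(r_j)$, and
$$w_j=m_j/g_j,\qquad u_j=w_j/g_j .$$
Here $w_j$ is the typical backlog of the trimmed queue, and $u_j$ is the time it takes that backlog to build.

### 4.3 Stacking Overloads

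Call level $j$ *Gaussian* if $w_j\ge Mr_j/32$ and $u_j\ge t$. The following lemma is the heart of the lower bound.

**Lemma 4.3 (Stacking Principle).** *The sum of $w_j$ over all Gaussian levels is at most $2t$.*

*Proof.* Take Gaussian levels $j_1<\dots<j_n$, and note that $j_i\ge i$. In this proof, a subscript $i$ refers to level $j_i$. Starting at time $\tau$, lay out consecutive blocks of lengths $u_1,\dots,u_n$. Let $A_i$ be the total size of the arrivals in block $i$ under the trim of level $j_i$.

*Each block overloads with constant probability.* The variable $A_i$ is compound Poisson with mean $u_i-w_i$ and variance $m_iu_i=w_i^2$. The Berry–Esseen inequality for compound Poisson laws [19] bounds the uniform distance between its standardized distribution function and the normal one by
$$\frac{\lambda u_i\mathbf E[S_i^3]}{(\lambda u_i\mathbf E[S_i^2])^{3/2}}\le\frac{6r_i}{w_i}\le\frac{192}M .$$
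A standard normal exceeds $2$ with probability more than $0.022$. Hence the independent events
$$E_i=\{A_i\ge u_i+w_i\}$$
each have probability at least $1/50$. Let $E$ be their intersection.

*Shedding work requires missing jobs.* Let $Z_i$ be the sum, over arrivals in block $i$, of $(\text{trimmed size}-\text{timely service})^+$. By the capacity constraint,
$$\sum_iZ_i\ge\sum_iw_i-t\quad\text{on }E.\tag{3}$$
Fix everything except one job's size. Its timely service is $\min\{X,\alpha\}$, so it contributes $(S_i-\alpha)^+$ to $Z_i$, and it misses if $X>\alpha$. Lemma 4.2(1) therefore gives
$$\mathbf E[Z_i]\le2r_i\,\mu_i(\tau),$$
where $\mu_i(\tau)$ is the expected number of arrivals in block $i$ that miss.

*The policy sees only one block ahead.* Every block has length at least $t$. So for $i<n$, the variable $Z_i$ is determined by the policy's randomness and the jobs arriving by the end of block $i+1$. These are independent of $E_{i+2},\dots,E_n$. For every $i\le n$, it follows that
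$$\mathbf E[Z_i\mid E]=\mathbf E\bigl[Z_i\bigm|E_1,\dots,E_{\min\{i+1,n\}}\bigr]\le50^{i+1}\cdot2r_i\,\mu_i(\tau).$$
Together with (3), this gives, for every $\tau$,
$$\sum_iw_i-t\le\sum_i2\cdot50^{i+1}r_i\,\mu_i(\tau).$$

Now average over $\tau\in[0,H]$. The average of $\mu_i(\tau)$ is at most $u_i/H$ times the expected number of misses among arrivals in $[0,H+u_1+\dots+u_n]$. Taking the lower limit as $H\to\infty$ lets us replace $\mu_i(\tau)$ by $\lambda qu_i$. By (2), $r_i\lambda qu_i=w_iM^{-j_i}$, so
$$\sum_iw_i-t\le\sum_i2\cdot50^{i+1}M^{-i}w_i\le\frac12\sum_iw_i .\qquad∎$$

### 4.4 Summing over Levels

**Proposition 4.4.** *If $X\le t$ and some policy has $\mathrm{miss}_\pi(t)\le q<1$, then $q>0$ and $I(q)\lesssim t$.*

*Proof.* Lemma 4.1 gives $q>0$. Let $\theta_j=\theta_X$ if $r_j>2t$, and let $\theta_j=1/(w_j+4r_j)$ otherwise. In both cases, the trim of level $j$ supports $\theta_j$. We show $\sum_j1/\theta_j\lesssim t$ by splitting the levels into four groups.

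*Group 1: $r_j>2t$.* These are levels $1,\dots,J$ for some $J\ge0$, and they have $g_j=1-\rho$. If $J\ge1$, then (2) and Lemma 4.1 give
$$M^J\le\frac{1-\rho}{\lambda qt}\le e^{2\theta_Xt}.$$
So this group contributes $J/\theta_X\le t$.

*Group 2: $r_j\le2t$ and $w_j<Mr_j/32$.* We claim that $r_{j+1}\le r_j/2$. If not, (2) gives $g_{j+1}>Mg_j/2\ge2g_j$. The sizes $S_j$ and $S_{j+1}$ differ only for jobs cut at level $j+1$. By Cauchy–Schwarz and Lemma 4.2(2),
$$\frac{g_{j+1}^2}4\le\bigl(\lambda\mathbf E[S_j-S_{j+1}]\bigr)^2\le m_j\cdot\frac{2g_{j+1}}{r_{j+1}} .$$
This gives $m_j\ge g_{j+1}r_{j+1}/8\ge Mg_jr_j/32$, a contradiction. Hence the $r_j$ in this group sum to at most $4t$, and the group contributes at most $(M/8+16)t$.

The remaining levels have $r_j\le2t$ and $w_j\ge Mr_j/32$. For these, $1/\theta_j\le2w_j$.

*Group 3: remaining levels with $u_j<t$.* Put $h_j=t\lambda qM^j=tg_j/r_j$. Then $w_j<tg_j=r_jh_j\le2th_j$. Lemma 4.2(3) also gives $w_j\le4r_j/g_j=4t/h_j$. The sequence $h_j$ is geometric, so the $w_j$ in this group sum to at most
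$$4t\sum_j\min\{h_j,1/h_j\}\le9t .$$

*Group 4: remaining levels with $u_j\ge t$.* These are Gaussian, so their $w_j$ sum to at most $2t$ by Lemma 4.3.

It remains to integrate. The trim of level $j$ has cut probability at most $2qM^j$, so $\theta(s)\ge\theta_j$ for $2qM^j\le s<1$. Applying Lemma 3.1 to level $1$ with $K=2M$ gives $1/\theta(q)\le4M\max\{1/\theta_1,t\}$. Therefore
$$I(q)\le\frac{\ln(2M)}{\theta(q)}+\ln M\sum_{j\ge1}\frac1{\theta_j}\lesssim t .\qquad∎$$

## 5 Optimal Response Time Percentiles

We now allow unbounded sizes.

### 5.1 Arbitrary Size Information

**Theorem 5.1 (TRIM Percentile Bounds).** *Consider any M/G/1 queue with $\rho<1$ and any descriptors. Let $0<q\le1/2$, $0<\eta<1$, and $\bar x=x((1-\eta)q)$. Then some TRIM policy satisfies*
$$Q_{\mathrm{TRIM}}(q)\lesssim\frac{\bar x+\min\{I(q),Q^*(q)\}}{\eta}\lesssim\frac{Q^*((1-\eta)q)}{\eta}.$$
*Moreover, $I(q)\lesssim(\bar x+Q^*(q))/\eta$.*

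*Proof.* Consider the *capped queue* with sizes $\bar X=\min\{X,\bar x\}$. Write $\bar\theta$ and $\bar I$ for its versions of $\theta$ and $I$. We need three comparisons.

- *$\bar I(q)\le I(q)$.* Capping sizes increases neither a trim's cut probability nor its trimmed size.
- *$I(q)\le\bar I(\eta q)$.* Let $s\ge q$. If $B$ cuts at most a fraction $\eta s$ in the capped queue, then $\min\{B,\bar x\}$ cuts at most $\eta s+(1-\eta)q\le s$ in the original queue, with the same trimmed size. So $\theta(s)\ge\bar\theta(\eta s)$.
- *$\bar I(q)\lesssim\bar x+Q^*(q)$.* The capped queue can imitate any policy for the original queue. When a job completes at age $\bar x$, sample its original size from the law of $X$ given $D$ and $X\ge\bar x$, and idle in place of serving the excess. No response time increases. Now apply Proposition 4.4 with any $t>\max\{\bar x,Q^*(q)\}$.

Take the policy of Proposition 3.4 for the capped queue with fraction $\eta q$, and run it in the original queue. Its caps are at most $\bar x$, so the main queue evolves identically. The only additional cut jobs are those with $X>\bar x$, so the total fraction cut is at most $q$. By (1),
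$$Q_{\mathrm{TRIM}}(q)\le4\bar x+28\,\bar I(\eta q/16)\lesssim\frac{\bar x+\bar I(q)}\eta .$$
The first and third comparisons give the first claimed inequality. The second inequality holds because $\bar x$ and $Q^*(q)$ are both at most $Q^*((1-\eta)q)$. The bound on $I(q)$ follows from the second comparison, (1), and the third comparison. ∎

Taking $\eta=1/2$ and using $x(q)\le Q^*(q)$ gives our formula.

**Corollary 5.2.** *If $0<q\le1/2$ and $x(q/2)\le Kx(q)$, then some TRIM policy has $Q_{\mathrm{TRIM}}(q)\lesssim KQ^*(q)$, and*
$$\frac{x(q)+I(q)}K\lesssim Q^*(q)\lesssim K\bigl(x(q)+I(q)\bigr).$$

### 5.2 Known Sizes

With known sizes, we can identify on arrival the jobs too large to finish on time, which removes the slack. We can also allow $k$ servers of speed $1/k$, with each job using at most one server at a time. Write $Q_k^*(q)$ for the optimal percentile in this system.

**Theorem 5.3.** *Suppose descriptors reveal job sizes. For every size distribution, $\rho<1$, $k\ge1$, and $0<q\le1/2$, there is a policy $\pi$ of the following form with $Q_\pi(q)\lesssim Q_k^*(q)$. It simulates single-server TRIM on the jobs up to a size threshold, and it serves the uncut ones FCFS with preemptive priority over all other jobs.*

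*Proof.* Choose $t\le2Q_k^*(q)$ at which some policy has miss fraction at most $q$. Call a job *small* if $X\le t/k$, and let $F$ be the fraction of small jobs. All other jobs miss. So the miss fraction among small jobs is at most
$$q'=\frac{q-(1-F)}F\le q .$$

A single server that receives only the small jobs can imitate this policy by sharing its capacity and simulating the other jobs. Let $I'$ be the integral of Definition 2.2 for this small-job queue. Proposition 4.4 gives $q'>0$ and $I'(q')\lesssim t$. By Proposition 3.4 and (1), some TRIM policy cuts at most a fraction $q'$ of small jobs and always has $W\lesssim t$.

Since sizes are known, the simulation determines on arrival whether a small job will be cut. Call the uncut small jobs *admitted*. At most a fraction $q$ of all jobs are not admitted.

In the real system, admitted work is at most $t$ whenever fewer than $k$ admitted jobs are present, and it drains at rate $1$ otherwise. Looking back to the last time of the first kind shows that admitted work never exceeds $W+t$. An admitted job waits only while all servers are serving earlier admitted jobs, and it then needs time $kX\le t$. Its response time is at most $W+2t\lesssim t$. ∎

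The proof also shows that one can choose $t$ without knowing $Q_k^*(q)$, by approximately minimizing $t+I'(q')$ over those $t$ with $q'>0$.

## 6 New Results for Specific Settings

### 6.1 Exponential and Pareto Sizes

Two estimates make the formula easy to evaluate. A trim that supports $\theta$ has $\theta\le2g/m$, because $e^z\ge1+z$. A trim bounded by $c$ supports $\min\{g/m,1/c\}$, because $e^z\le1+2z$ on $[0,1]$. In both examples below, $q\le1/4$ and Corollary 5.2 applies with $K=2$.

*Exponential sizes.* Let sizes be unknown and exponential with mean $1$, and let $\rho\ge1/2$. For $s\le1/2$, every trim with cut probability at most $s$ has $g\le1-\rho+s$ and $m\ge1/8$. Giving cap $0$ to a random fraction $s$ of jobs supports $1-\rho(1-s)$. So $\theta(s)\asymp1-\rho+s$ for $s\le1/2$, and
$$Q^*(q)\asymp\frac1{1-\rho}\ln\Bigl(1+\frac{1-\rho}q\Bigr).$$

*Pareto sizes.* Let $\mathbf P(X>z)=z^{-\alpha}$ for $z\ge1$, where $\alpha>1$ and $\alpha\ne2$, and let $\rho\ge1-q$. Sizes may be known or unknown. In this example only, constants depend on $\alpha$. For $q\le s\le1/2$, every trim with cut probability at most $s$ has
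$$g\le1-\rho+\lambda\mathbf E[X;X>x(s)]\lesssim s^{1-1/\alpha},$$
$$m\ge\lambda\mathbf E[X^2;X\le x(s)]\gtrsim\max\{1,s^{1-2/\alpha}\}.$$
The constant cap $x(s)=s^{-1/\alpha}$ attains both orders. Hence $\theta(s)\asymp s^{\max\{1/\alpha,\,1-1/\alpha\}}$ in this range, and
$$Q^*(q)\asymp q^{-\max\{1/\alpha,\;1-1/\alpha\}}.$$
Near full load, making the size tail heavier therefore *improves* the exponent until $\alpha$ reaches $2$. The reason is that each missed job sheds more work.

### 6.2 Case Study: SOAP vs. TRIM

Let $Q_{\mathrm{SOAP}}(q)$ be the infimum of $Q_\pi(q)$ over SOAP policies with FCFS tiebreaking. We allow nonmonotonic rank functions, and we allow descriptors to include independent random numbers.

**Theorem 6.1.** *In every M/G/1 queue with $\rho<1$ and for every $0<q\le1/2$,*
$$Q_{\mathrm{SOAP}}(q)\lesssim\ln(1/q)\,\bigl(Q^*(q)+x(q/2)\bigr).$$
*For all sufficiently small $q$, the queue with $X=1$ and $\rho=1-q$ satisfies the reverse inequality.*

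*Proof.* For the upper bound, use the capped queue from the proof of Theorem 5.1 with $\eta=1/2$. By (1) and the third comparison in that proof, some trim $B\le\bar x$ cuts at most a fraction $3q/4$ of the original jobs and supports a rate $\theta$ with $1/\theta\lesssim\bar x+Q^*(q)$. Use the rank function $\mathbf 1(a\ge B)$. Jobs of rank $0$ form an FCFS queue whose waiting time exceeds $w$ with probability at most $e^{-\theta w}$ [20]. The miss fraction at $\bar x+\ln(4/q)/\theta$ is thus at most $q$.

Now let $X=1$ and $\rho=1-q$, where $q\le1/32$. Giving cap $0$ to a random fraction $s$ of jobs supports $s$, since $(1-s)e^s\le1$. So $I(q)\le1/q$, and Corollary 5.2 gives $Q^*(q)+x(q/2)\lesssim1/q$. It remains to show $Q_{\mathrm{SOAP}}(q)\gtrsim\ln(1/q)/q$.

Fix a SOAP policy. Let $R$ be a random job's worst future rank on arrival, interpreted as in [1, Appendix C]. By [1, Lemma 5.2 and Theorem 5.4], the response time of a job with $R=r$ stochastically dominates the following busy period:

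- its arrivals have sizes $X^{\mathrm{new}}[r]\ge X\,\mathbf 1(R\prec r)$;
- its initial work is independent of these arrivals and is distributed as the stationary M/G/1 workload with sizes $X_0^{\mathrm{old}}[r]\ge X\,\mathbf 1(R\preceq r)$.

Let $\mathcal B=\{r:\mathbf P(R\succ r)\le15q\}$. This set is upward closed, and $b=\mathbf P(R\in\mathcal B)\ge15q$ by the usual property of quantiles. Fix $r\in\mathcal B$.

The initial work dominates the workload of a queue with unit jobs and arrival rate $1-16q$. That queue's decay rate $\theta$ is at most $64q$. Since its jumps have size $1$, its workload exceeds $z$ with probability at least $e^{-\theta(z+1)}$ [20].

The busy period's arrivals include unit jobs at rate $(1-q)(1-b)\ge1-2b$. By Kolmogorov's inequality, initial work above $2bt+2\sqrt t$ makes the busy period outlast $t$ with probability at least $3/4$. Hence a miss fraction of at most $q$ at $t$ requires
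$$64q\,(2bt+2\sqrt t+1)\ge\ln\frac{3b}{4q}>2 .$$

If $t>\ln(1/q)/q$, we are done. Otherwise, $64q(2\sqrt t+1)\le1$ for small $q$, so
$$t\ge\frac1{256\,qb}\ln\frac{3b}{4q}\ge\frac1{256\,q}\ln\frac3{4q}.$$
The last step holds because the middle expression decreases in $b$ on $[15q,1]$. ∎

## 7 Conclusion

We have reduced the optimal percentile of the M/G/1 queue, up to constants and a small slack in the percentile, to a problem about trimming a single job. The matching policy is FCFS with a timeout that shrinks as waiting time grows. With known sizes, no slack is needed and any number of servers is allowed. SOAP policies with FCFS tiebreaking suffice for the mean but can lose a logarithmic factor on percentiles, and letting rank depend on time in system removes that factor.

Three problems remain. We have not removed the slack for unknown sizes whose quantiles change abruptly near $q$. Our constants are far from sharp. Finally, TRIM targets one percentile and promises cut jobs only eventual completion, so the tradeoff between several percentiles is open.
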